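# On the Capacity of the Gaussian Channel with Polar versus I/Q Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver with $b$ bits per complex sample can spend them on phase and magnitude, or on the in-phase and quadrature (I/Q) components. We compare the two architectures on the additive white Gaussian noise (AWGN) channel under an average power constraint. The phase sectors are equal. The input, the remaining thresholds, and the division of the bits are optimized, and a branch may receive no bits. For large $b$, the polar receiver has the larger capacity at every signal-to-noise ratio (SNR) between $(\vartheta+o(1))2^{-b}$ and $\alpha_12^{b}$. Here $\alpha_1>0$ is an absolute constant, and $\vartheta\approx5.369$ for even $b$ and $\vartheta\approx5.152$ for odd $b$. The lower edge is sharp: I/Q is better at every positive SNR below $(\vartheta-o(1))2^{-b}$. For every $b\ge3$, I/Q is also better at all SNRs above $\alpha_22^b$, for another absolute constant $\alpha_2$. The band between $\alpha_12^b$ and $\alpha_22^b$ is not resolved. For large $b$, the best polar receiver gives $\lfloor b/2\rfloor+1$ bits to the phase, both in the range where it is shown to win and above $\alpha_22^b$.

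**Index Terms.** Low-resolution ADCs, Capacity, Polar Quantization, I/Q Quantization, Bit Allocation, AWGN

## I. Introduction

The resolution of the analog-to-digital converters (ADCs) accounts for much of the power drawn by a wideband receiver. When only $b$ bits can be extracted from each sample, the designer has to decide which coordinates of the sample to measure. The usual choice is the real and imaginary parts. A polar receiver measures the angle and the envelope instead.

The two architectures have mostly been analyzed separately. Singh, Dabeer, and Madhow [1] studied the real AWGN channel with a threshold quantizer, which models one I/Q rail. Koch and Lapidoth [2] showed that on-off signaling with a diverging threshold recovers the unquantized capacity per unit energy. Bernardo, Zhu, and Evans studied optimal inputs under phase quantization [3] and polar quantization [4], and computed the capacity numerically for one magnitude bit.

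The direct comparisons point in different directions. For a Gaussian source and mean square error (MSE), Pearlman [5] and Bucklew and Gallagher [6] found polar quantization superior when the number of cells is large. Nazari et al. [7] report a signal-to-quantization-noise advantage for polar receivers. In contrast, Sezer and Madhow [8] obtained slightly higher rates with I/Q quantizers, for particular designs on a line-of-sight multi-antenna link. None of these results orders the two capacities. A small MSE guarantees a high rate with Gaussian inputs [9], but it gives no upper bound when the input can be matched to the quantizer.

In this paper, we ask which architecture has the larger capacity for the same number of bits. We prove that, for large $b$, the answer changes at least twice as the SNR increases (Theorem 1). Up to bounded offsets, the polar receiver wins between $-3.01b$ dB and $+3.01b$ dB and loses on both sides. We locate the lower crossover asymptotically, and the upper one to within a constant factor. We also find the first-order capacity loss of each receiver under fine quantization, and the exponent with which each capacity approaches $b$ bits.

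The achievability bounds for fine quantization are known, and their constants are the MSE constants of [5], [6]. The main work is in the converses, which hold for all inputs. They use a local expansion of relative entropy of the kind developed for fixed distributions in [10]. Here the input is unknown and may change with $b$. At vanishing SNR, we combine the on-off idea of [2] with an argument that replaces the circular thresholds of a polar receiver by straight ones.

## II. Problem Formulation and Main Result

After normalizing the channel gain and the noise variance, the unquantized output is

$$Z=X+N,\qquad N\sim\mathcal{CN}(0,1),\qquad \mathbb E|X|^2\le S,$$

where $S>0$ is the SNR. We identify $\mathbb C$ with $\mathbb R^2$ and write $g(z)=e^{-|z|^2}/\pi$ for the noise density. The decoder observes the index $Y$ of the quantizer cell containing $Z$. Logarithms are natural, and $M=2^b$.

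**Definition 1.** A *$(K,L)$ polar quantizer* divides $\arg Z$ into $K=2^{b_1}$ equal sectors and $|Z|$ into $L=2^{b_2}$ arbitrary intervals, as in [4]. An *$(L_1,L_2)$ I/Q quantizer* divides $\operatorname{Re}Z$ and $\operatorname{Im}Z$ into $L_1$ and $L_2$ arbitrary intervals, where $L_1,L_2$ are powers of two. Any of these numbers may equal one.

Let $C_{\rm P}(K,L;S)$ and $C_{\rm IQ}(L_1,L_2;S)$ be the suprema of $I(X;Y)$ over inputs and thresholds. The capacities with $b$ bits are

$$C_{\rm P}=\max_{KL=M}C_{\rm P}(K,L;S),\qquad C_{\rm IQ}=\max_{L_1L_2=M}C_{\rm IQ}(L_1,L_2;S).$$

The following constants appear throughout:

$$\kappa=\frac{\sqrt3\,\pi}{2}\approx2.7207,\qquad \gamma=\frac{3\,\Gamma(2/3)^3}{16}\approx0.46555,\qquad \mu(t)=\frac{\pi^2}{3t}+\gamma t .$$

The available ratios $K/L$ and $L_1/L_2$ lie in $\mathcal T_b=\{2^k:k\equiv b \bmod 2\}$. The function $\mu$ has a unique minimum on $\mathcal T_b$, namely

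$$\mu_b=\begin{cases}\mu(4)\approx2.6847,& b\text{ even},\\ \mu(2)\approx2.5760,& b\text{ odd}.\end{cases}$$

Note that $\mu_b<\kappa$ in both cases.

**Theorem 1.** *There are absolute constants $0<\alpha_1<\alpha_2$ such that the following hold for every $\varepsilon>0$ and all $b\ge b_0(\varepsilon)$.*

1. *If $0<S\le(2\mu_b-\varepsilon)2^{-b}$, then $C_{\rm IQ}>C_{\rm P}$.*
2. *If $(2\mu_b+\varepsilon)2^{-b}\le S\le\alpha_12^b$, then $C_{\rm P}>C_{\rm IQ}$.*
3. *If $S\ge\alpha_22^b$, then $C_{\rm IQ}>C_{\rm P}$.*

*Statement 3 holds for every $b\ge3$.*

**Corollary 1.** *The constants can be chosen so that, for $b\ge b_0(\varepsilon)$ and $S$ in range 2 or 3, the unique best polar split is $b_1=\lfloor b/2\rfloor+1$.*

We do not compute $\alpha_1$, $\alpha_2$, or $b_0$. Section III proves these results, and Section IV evaluates the explicit constants.

## III. Comparing the Two Receivers: Proof of Theorem 1

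### A. Rates Achieved by Gaussian Inputs

For $f\ge0$, write $\|f\|_{1/3}=(\int f^{1/3})^3$. We use the Panter–Dite formula [11, Theorem 6.2]. It states that, for a density $f$ on the line with a finite third moment, the least MSE of an $n$-interval quantizer is $(1+o(1))\|f\|_{1/3}/(12n^2)$.

For the standard normal density, this MSE is $D(n)=(\kappa+o(1))/n^2$. For the Rayleigh density $2re^{-r^2}$, it is $(\gamma+o(1))/n^2$. The next lemma is the known Gaussian-input bound [9], combined with the distortions of [5], [6].

**Lemma 1.** *Uniformly in $S$ and $K$, as $L\to\infty$,*

$$C_{\rm P}(K,L;S)\ge\log(1+S)-S\left(\frac{\pi^2}{3K^2}+\frac{\gamma+o(1)}{L^2}\right).\tag{1}$$

*For $\tau\in[-1,1]$, put $S_1=S(1+\tau)$ and $S_2=S(1-\tau)$. Then*

$$C_{\rm IQ}(L_1,L_2;S)\ge\frac12\sum_{i=1}^2\big[\log(1+S_i)-S_iD(L_i)\big].\tag{2}$$

*Proof.* Let $X\sim\mathcal{CN}(0,S)$, and suppose $Y$ reproduces $Z$ with MSE $(1+S)D$. Then $X$ can be estimated from $Y$ with MSE $S(1+SD)/(1+S)$. The maximum-entropy bound gives $I(X;Y)\ge\log(1+S)-SD$.

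For a polar quantizer, use radial centroids and sector midpoints, together with

$$|re^{i\phi}-\hat re^{i\hat\phi}|^2\le(r-\hat r)^2+r\hat r(\phi-\hat\phi)^2.$$

This gives (1). The same argument on two independent real rails gives (2). ∎

Taking $\tau=1$ and $L_1=M$ in (2) gives

$$C_{\rm IQ}\ge S\big(1-S-O(M^{-2})\big).\tag{3}$$

### B. Capacity Loss under Fine Quantization

For a rate $C$, define the normalized loss

$$\ell(C)=\frac MS\big(\log(1+S)-C\big).$$

In this subsection, limits are taken along a sequence such that

$$b\to\infty\text{ with fixed parity},\qquad S/M\to0,\qquad MS\to s\in(0,\infty].\tag{4}$$

Every design satisfies $\log(1+S)-I(X;Y)=\Delta_1+\Delta_2$, where

$$\Delta_1=\log(1+S)-I(X;Z)\ge0,\qquad \Delta_2=I(X;Z\mid Y)\ge0.$$

Put $R=\sqrt{1+S}$ and $\nu=S/(1+S)$, and let $p$ be the density of $Z$. Given $Z=z$, let $m(z)$ and $\Sigma(z)$ be the mean and the $2\times2$ covariance of $X$. Let $m_4(z)$ be the conditional mean of $|X-m(z)|^4$.

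The first step describes the posterior of any input with bounded normalized loss. Such an input need not be Gaussian. When $s<\infty$, it may use only one rail, or rare pulses of fixed amplitude.

**Lemma 2.** *Assume (4) and $\Delta_1=O(S/M)$. Along a subsequence, there is a probability measure $\omega$ on pairs $(a,e)$, with $a\ge0$ and $e$ a unit vector, that has the following properties. Set*

$$V(\zeta)=\int ee^{\mathsf T}g(\zeta-ae)\,d\omega,\qquad \tau=\int(e_1^2-e_2^2)\,d\omega .$$

*(a) We have $\liminf M\Delta_1/S\ge s\tau^2/2$, where $\infty\cdot0=0$.*

*(b) Fix $T$. Uniformly over $|z|\le TR$, outside an exceptional set of area $o(R^2)$,*

$$R^2p(z)\Sigma(z)/\nu=V(z/R)+o(1).$$

*On the unit disc about each such $z$, the quantities $R^2p$, $|\nabla\log p|$, $\|\Sigma\|/\nu$, and $m_4/\nu$ are uniformly bounded.*

*Proof.* See Appendix A. ∎

The second step converts the posterior covariance into the information lost inside a cell.

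**Lemma 3.** *In the setting of Lemma 2(b), let $A$ be a set of area $|A|>0$ and diameter $d=o(1)$ that contains a nonexceptional point $z_A$. Let $\Gamma_A$ be the covariance of the uniform law on $A$. Then, uniformly,*

$$\mathbb P(Z\in A)\,I(X;Z\mid Z\in A)\ge\frac{2\nu|A|}{R^2}\Big[\operatorname{tr}\big(V(z_A/R)\Gamma_A\big)-o(d^2)\Big].$$

*Proof.* See Appendix B. ∎

The third step shows that pulses cannot reduce the loss in the magnitude branch. With $I_n$ denoting the modified Bessel functions, define for $r>0$

$$w_a(r)=r\int_{-\pi}^{\pi}\cos^2\!\phi\;g(re^{i\phi}-a)\,d\phi=re^{-r^2-a^2}(I_0+I_2)(2ar).$$

**Lemma 4.** *For every $a\ge0$, $\|w_a\|_{1/3}\ge\|w_0\|_{1/3}=6\gamma$.*

*Proof.* See Appendix C. ∎

**Proposition 1.** *Assume (4). If $KL=M$ and $K/L\to t\in[0,\infty]$, then $\ell(C_{\rm P}(K,L;S))\to\mu(t)$, where $\mu(0)=\mu(\infty)=\infty$. Consequently, $\ell(C_{\rm P})\to\mu_b$. Moreover,*

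$$\ell(C_{\rm IQ})\to\ell^*(s):=\inf_{t\in\mathcal T_b,\ |\tau|\le1}\left[\frac{s\tau^2}{2}+\frac\kappa2\left(\frac{1+\tau}{t}+(1-\tau)t\right)\right].\tag{5}$$

*Proof.* See Appendix D. ∎

The bracket in (5) is at least $s\tau^2/2+\kappa\sqrt{1-\tau^2}$, and hence at least $s\tau^2/2+\kappa(1-\tau^2)$. It tends to $s/2$ when $\tau=1$ and $t\to\infty$. Therefore

$$\min(s/2,\kappa)\le\ell^*(s)\le s/2.\tag{6}$$

### C. Vanishing SNR

Proposition 1 does not cover arbitrarily small $S$ for a given $b$. In that limit, both architectures attain the unquantized capacity per unit energy by using rare, large pulses, as in [2]. A finer comparison is needed.

Let $W_x$ be the law of $Y$ given $X=x$. The unquantized relative entropy between the outputs for $x$ and for $0$ is $|x|^2$, so the quantizer loses

$$J(x)=|x|^2-D(W_x\|W_0).$$

**Lemma 5.** *There is an absolute $c>0$ such that every polar quantizer with $M$ cells satisfies $J(x)\ge c\log(1+|x|^2/M)$ for all $x$.*

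*Proof.* See Appendix E. ∎

When $MS$ is small, this lemma forces a competitive polar design to use pulses of amplitude much larger than $M$. For such pulses, straight thresholds reduce the false-alarm probability by more than the phase branch can compensate.

**Proposition 2.** *There is an absolute $s_0>0$ such that $C_{\rm IQ}>C_{\rm P}$ for all sufficiently large $b$ and all $0<S\le s_0/M$.*

*Proof.* See Appendix F. ∎

### D. Saturation Exponents

Set $r_K=1/\sin(\pi/K)$ for $K\ge2$, and $r_1=0$. Define

$$E_{\rm P}(K,L)=\frac1L\sum_{j=0}^{L-1}(r_K+2j)^2=(r_K+L-1)^2+\frac{L^2-1}{3},$$

$$E_{\rm IQ}(L_1,L_2)=\frac{L_1^2+L_2^2-2}{3}.$$

These are the mean energies of an amplitude phase shift keying (APSK) constellation and of a rectangular constellation, scaled so that each cell contains a unit disc about its point. Comparing constellations by such energies is classical [12]. The next result shows that they govern capacity uniformly in the number of bits.

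**Proposition 3.** *Fix either architecture and any split with $M\ge2$. Let $E$ be its energy above, and let $\delta$ be $\log M$ minus its capacity. For each $\eta>0$ there is $A_\eta$, depending only on $\eta$, such that*

$$\log(1/\delta)\le(1+\eta)S/E+A_\eta\quad\text{for all }S,$$

$$\log(1/\delta)\ge(1-\eta)S/E\quad\text{for }S\ge A_\eta E.$$

*Proof.* See Appendix G. ∎

**Lemma 6.** *Let $E^*_{\rm IQ}$ be the least I/Q energy with $M$ cells. If $b\ge3$, every polar split satisfies $E_{\rm P}\ge1.13E^*_{\rm IQ}$.*

*Proof.* The most balanced split gives $E^*_{\rm IQ}\le5M/6$. If $K=1$, then $E_{\rm P}\ge(M-1)^2\ge M$. If $K\ge2$ and $L\ge4$, then $r_K\ge K/\pi$ gives

$$E_{\rm P}\ge4r_K(L-1)\ge3M/\pi.$$

If $L\le2$ and $M\ge32$, then $E_{\rm P}\ge(K/\pi+L-1)^2\ge M$. Each of these bounds suffices.

The remaining cases have $L\le2$ and $M\in\{8,16\}$. For $M=8$, both polar energies equal $4+2\sqrt2$, while $E^*_{\rm IQ}=6$. For $M=16$, both exceed $14$, while $E^*_{\rm IQ}=10$. ∎

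### E. Combining the Three Regimes

*Statement 1.* Proposition 2 covers $S\le s_0/M$. Suppose the statement failed in the rest of its range for infinitely many $b$. We would obtain a sequence satisfying (4) with $s\le2\mu_b-\varepsilon$. Along it, (6) gives $\ell^*(s)<\mu_b$, so the failure contradicts Proposition 1.

*Statement 2.* If $s>2\mu_b$, then (6) and $\kappa>\mu_b$ give $\ell^*(s)>\mu_b$. Thus $C_{\rm P}>C_{\rm IQ}$ eventually along every sequence (4) with such an $s$. The case $s=\infty$ yields, by contradiction, an absolute $\alpha_1$ for which the statement holds on $1\le S\le\alpha_1M$ for large $b$. The same subsequence argument covers $(2\mu_b+\varepsilon)/M\le S\le1$.

*Statement 3.* Apply Proposition 3 with $\eta=0.05$, and use Lemma 6. Since $1.05/1.13<0.95$, the I/Q deficit is smaller than every polar deficit once $S/M$ exceeds an absolute constant. This proves Theorem 1.

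In range 2, Corollary 1 follows from the same subsequence argument, because $\mu$ has a unique minimizer on $\mathcal T_b$. For range 3, observe that as $b\to\infty$ and $K/L\to t\in[0,\infty]$,

$$\frac{E_{\rm P}}{M}\to\frac{t}{\pi^2}+\frac2\pi+\frac{4}{3t}.\tag{7}$$

The unique minimizer of (7) on $\mathcal T_b$ is again $t=4$ for even $b$ and $t=2$ for odd $b$. Proposition 3 with a small $\eta$ completes the proof. ∎

## IV. Numerical Analysis of the Two Receivers

### A. Numerical Results and Discussion

By Theorem 1, the lower crossover is asymptotically $7.30-3.01b$ dB for even $b$ and $7.12-3.01b$ dB for odd $b$. Below it, an I/Q receiver wins by giving all its bits to one rail. Abandoning the other rail costs about $S^2/2$ nats, whereas polar quantization costs about $\mu_bS/M$ near the crossover.

For $2^{-b}\ll S\ll2^b$, Proposition 1 gives

$$C_{\rm P}-C_{\rm IQ}\sim\frac SM\times\begin{cases}\kappa-\mu(4)\approx0.036,&b\text{ even},\\ 5\kappa/4-\mu(2)\approx0.825,&b\text{ odd}.\end{cases}$$

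Polar quantization thus reduces the capacity loss by about $1.3\%$ for even $b$ and $24\%$ for odd $b$.

The table evaluates the energies of Section III-D. By Proposition 3, the last column is the limiting extra power that the polar receiver needs to reach the same vanishing distance from $b$ bits.

| $b$ | Minimum-energy $(b_1,b_2)$ | $E_{\rm P}$ | $E^*_{\rm IQ}$ | Penalty (dB) |
|---|---|---|---|---|
| 3 | $(2,1)$ or $(3,0)$ | 6.83 | 6 | 0.56 |
| 4 | $(3,1)$ | 14.05 | 10 | 1.48 |
| 5 | $(3,2)$ | 36.51 | 26 | 1.47 |
| 6 | $(4,2)$ | 71.03 | 42 | 2.28 |
| 7 | $(4,3)$ | 168.04 | 106 | 2.00 |
| 8 | $(5,3)$ | 316.92 | 170 | 2.70 |

By (7), the penalty tends to $3.14$ dB along even $b$ and to $2.57$ dB along odd $b$.

With one magnitude bit and $K\ge2$, the design in Appendix G is equiprobable APSK with ring ratio $1+2\sin(\pi/K)$ and a threshold midway between the rings. This agrees with the high-SNR form observed numerically in [4].

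### B. Practical Implications

For $2^{-b}\ll S\ll2^b$, the capacity loss of either optimized receiver is asymptotic to $S$ times its least normalized MSE. This justifies comparing the architectures by signal-to-quantization-noise ratio in that range. When the link operates close to $b$ bits per sample and $b$ is large, the same criterion selects the wrong architecture.

The lower crossover depends on the freedom to move bits between the rails. If $L_1=L_2$ is imposed, Appendix D gives $\liminf\ell\ge\kappa$ for every $s>0$. Against two ADCs of equal resolution, the polar advantage for large even $b$ therefore extends down to any fixed multiple of $2^{-b}$.

## V. Conclusion

We compared optimized polar and I/Q receivers with the same number of bits, keeping the phase sectors equal. For large $b$, the polar receiver has the larger capacity from an explicit multiple of $2^{-b}$ up to a small constant multiple of $2^b$. The I/Q receiver has the larger capacity below that range and above a large constant multiple of $2^b$.

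We have not determined the ordering for $\alpha_12^b<S<\alpha_22^b$, nor shown that it changes only once there. In that band, the cells are comparable in size to the noise, and neither of our expansions applies.

## Appendix A: Proof of Lemma 2

Let $F$ be the input law and $G$ the density of $\mathcal{CN}(0,1+S)$. Then

$$\Delta_1=D(p\|G)+\frac{S-\mathbb E|X|^2}{1+S}\ge D(p\|G).$$

After passing to a subsequence, one of the following cases holds.

**Case A ($S$ bounded away from zero).** Take $a=0$ and $e$ uniform. Then $V=g\,\mathrm{Id}/2$ and $\tau=0$, so (a) is trivial.

Pinsker's inequality gives $\|p-G\|_1\to0$. Both $p$ and $G$ are convolutions of $g$ with probability measures, so their derivatives of each order are bounded in $L^1$. By the Landau–Kolmogorov interpolation inequality, each derivative of $p-G$ tends to zero in $L^1$. Sobolev embedding on unit discs then shows that

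$$\varphi(z)=\max_{|\beta|\le4}\ \sup_{|z'-z|\le1}|\partial^\beta(p-G)(z')|$$

satisfies $\|\varphi\|_1\to0$.

Call $z$ exceptional if $\varphi(z)>\|\varphi\|_1^{1/2}/R^2$. These points have total area $o(R^2)$. On $|z|\le TR+1$, the function $R^2G$ is bounded below and the derivatives of $\log G$ are bounded. Hence $\log(p/G)$ and its derivatives up to order four are $o(1)$ on the unit disc about each nonexceptional point.

The posterior law is proportional to $e^{2\langle x,z\rangle-|x|^2}F(dx)$. Its cumulants of order $n$ are $2^{-n}$ times the $n$th derivatives of $\log p(z)+|z|^2$. Since $\log G(z)+|z|^2=\nu|z|^2+\text{const}$ and $\nu$ is bounded below, (b) follows.

**Case B ($S\to0$).** Since $s>0$, we have $\Delta_1=O(S^2)$. Squared Hellinger distance is at most relative entropy, and $\|\sqrt G-\sqrt g\|_2=O(S)$. Thus $\|\sqrt p-\sqrt g\|_2=O(S)$, which gives

$$\sqrt{\mathbb P(|Z|\ge r)}\le e^{-r^2/2}+O(S).$$

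The probability $\mathbb P(|x+N|\ge r)$ is at least $e^{-r^2}$ for every $x$, and at least $1/2$ when $|x|\ge r$. Therefore

$$\mathbb P(|X|\ge r)=O\big(Se^{-r^2/2}+S^2\big),\qquad r\ge1.\tag{8}$$

Put $r_*=S^{-1/4}$ and $\beta=\mathbb P(|X|\ge r_*)=O(S^2)$. Let $h_2$ denote binary entropy. Revealing whether $|X|\ge r_*$ gives

$$I(X;Z)\le\mathbb E[|X|^2;|X|<r_*]+h_2(\beta)+\beta\log(1+S/\beta).$$

The left side is $S-O(S^2)$ and the last two terms are $o(S)$. So all but $o(S)$ of the available energy lies in $|X|<r_*$. Integrating (8) gives, for fixed $A\ge1$,

$$\mathbb E[|X|^2;A\le|X|<r_*]=O\big(SA^2e^{-A^2/2}+S^{3/2}\big).$$

Hence the measures $|x|^2F(dx)/S$, written in the coordinates $(a,e)=(|x|,x/|x|)$, are tight and have mass tending to one. Let $\omega$ be a subsequential limit.

Since $I(X;Z)\le\mathbb E|X-\mathbb EX|^2$, we also have $|\mathbb EX|=O(S)$. Uniformly on compact sets, $p\to g$ and

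$$\int x\,g(z-x)\,dF=O(S),\qquad \int|x|^4g(z-x)\,dF=O(S),$$

$$\frac1S\int xx^{\mathsf T}g(z-x)\,dF\to V(z).$$

Together with $\nabla\log p=2(m(z)-z)$, these prove (b).

Finally, $\mathbb EX_1^2-\mathbb EX_2^2=(\tau+o(1))S$, so

$$I(X;Z)\le\frac12\sum_i\log(1+2\mathbb EX_i^2)\le\frac12\log\big[(1+S)^2-(\tau^2+o(1))S^2\big].$$

This proves (a). ∎

## Appendix B: Proof of Lemma 3

Put $\xi_x(z)=\log g(z-x)-\log p(z)$. Its gradient is $2(x-m(z))$ and its Hessian is $-4\Sigma(z)$. The quantity to be bounded is

$$\int F(dx)\left(\int_Ag(z-x)\,dz\right)D(P_{Z|x,A}\|P_{Z|A}),$$

and $P_{Z|x,A}$ is the tilt of $P_{Z|A}$ by $e^{\xi_x}$.

Write $v=x-m(z_A)$, and keep only those $x$ with $|v|\le d^{-1/2}$. For these $x$, both $\xi_x$ and $\log p$ oscillate by $O(\sqrt d)$ on $A$. Thus

$$F(dx)\int_Ag(z-x)\,dz=(1+o(1))\,|A|\,p(z_A)\,F(dx\mid z_A).$$

The relative entropy equals $\int_0^1t\operatorname{Var}_t(\xi_x)\,dt$, where the variance is taken under the tilt by $e^{t\xi_x}$. Each tilted density is within a factor $1+o(1)$ of the uniform density on $A$. The relative entropy is therefore $(\frac12+o(1))\operatorname{Var}_A(\xi_x)$.

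On $A$, we have $\xi_x(z)=2\langle v,z\rangle+\text{const}+O(\nu d^2)$. The inequality $(y+y')^2\ge(1-d)y^2-y'^2/d$ gives

$$\operatorname{Var}_A(\xi_x)\ge4(1-d)\,v^{\mathsf T}\Gamma_Av-O(\nu^2d^3).$$

The discarded values of $x$ contribute at most $d\,m_4(z_A)=O(\nu d)$ to $\operatorname{tr}\Sigma(z_A)$. Integrating over $x$, we obtain the lower bound

$$(2+o(1))\,|A|\,p(z_A)\big[\operatorname{tr}(\Sigma(z_A)\Gamma_A)-O(\nu d^3)\big].$$

Lemma 2(b) completes the proof. ∎

## Appendix C: Proof of Lemma 4

The identity $\int_0^\infty w_0^{1/3}=3^{2/3}\Gamma(2/3)/2$ gives $\|w_0\|_{1/3}=6\gamma$. The probability density proportional to $w_0^{1/3}$ has mean

$$\bar r=\sqrt3\,\Gamma(7/6)/\Gamma(2/3),\qquad 1.40<\bar r^2<1.41.$$

The function $\Phi=I_0+I_2$ is the Laplace transform of a positive measure, so it is log-convex. For $t\ge0$, the function $\log(1+t/r)$ is convex on $r>0$. Hence $w_a(r+t)/w_0(r)$ is log-convex in $r$, and its cube root is convex. Jensen's inequality gives

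$$\int_0^\infty w_a^{1/3}\ge\int_0^\infty w_a(r+t)^{1/3}dr\ge\left(\frac{w_a(\bar r+t)}{w_0(\bar r)}\right)^{1/3}\int_0^\infty w_0^{1/3}.$$

It suffices to find $r\ge\bar r$ with $w_a(r)\ge w_0(\bar r)$.

If $a\le\bar r$, take $r=\bar r$. The series bound $\Phi(y)\ge1+3y^2/8+5y^4/192$ and the inequality $a^2<1.41$ give

$$\Phi(2a\bar r)\ge1+2.1a^2+0.8a^4\ge1+a^2+a^4\ge e^{a^2}.$$

If $a>\bar r$, take $r=a$ and put $y=2a^2>2.8$. Then

$$\Phi(y)=2I_0(y)-2I_1(y)/y\ge1.28I_0(y),$$

$$e^{-y}I_0(y)\ge\frac1{2\pi}\int_{-\pi}^\pi e^{-y\phi^2/2}d\phi\ge\frac{0.99}{\sqrt{2\pi y}}.$$

Thus $w_a(a)>0.35$, whereas $w_0(\bar r)<0.30$. ∎

## Appendix D: Proof of Proposition 1

Lemma 1 gives the required upper bounds on $\ell$. For the lower bounds, it suffices to consider a sequence of designs with bounded normalized loss. Pass to a subsequence on which Lemma 2 applies and the ratio of the two level counts converges to $t\in[0,\infty]$.

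*Refining the cells.* Fix $T$, and choose powers of two $n$ with $R\ll n\ll\sqrt M$. Add the thresholds $jTR/n$, $|j|\le n$, to each interval quantizer, using only the positive ones for the magnitude. Replace $K$ by $\max(K,n)$.

This refinement cannot increase $\Delta_2$. Each new level count, denoted by a prime, exceeds the old one by $o(\sqrt M)$. All cells meeting $|z|<TR$ now have diameter $o(1)$.

*Summing over cells.* Use the coordinate $\zeta=z/R$. Let $V_{11},V_{22}$ be the diagonal entries of $V$ in the frame of the quantizer, which is Cartesian for I/Q and radial–tangential for polar. Both entries are positive almost everywhere, except in the I/Q case with $\tau=\pm1$. In that case, Lemma 2(a) and (6) already give $\liminf\ell\ge s/2\ge\ell^*(s)$.

Otherwise, fix a compact $\Omega\subset\{0<|\zeta|<T\}$ on which both entries are positive. Let $\Omega'$ be its nonexceptional part, so that $|\Omega\setminus\Omega'|\to0$. Let $h_1(\zeta),h_2(\zeta)$ be the side lengths of the scaled cell containing $\zeta$. For a polar cell, $h_2=2\pi|\zeta|/K'$.

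The uniform law on this cell has covariance $\operatorname{diag}(h_1^2,h_2^2)/12+o(h_1^2+h_2^2)$. Summing Lemma 3 over the cells and using $\nu R^2=S$ gives

$$\frac{\Delta_2}{S}\ge\frac{1-o(1)}6\int_{\Omega'}\big(V_{11}h_1^2+V_{22}h_2^2\big)\,d\zeta.\tag{9}$$

If $h$ is the interval-length function of a partition into at most $n'$ intervals, then $\int1/h\le n'$. Hölder's inequality therefore gives

$$\int wh^2\ge\|w\|_{1/3}/n'^2\qquad(w\ge0).\tag{10}$$

For each interval quantizer, apply (10) to the corresponding one-dimensional marginal of $V_{ii}\mathbf 1_{\Omega'}$. These marginals converge in $L^1$ to those of $V_{ii}\mathbf 1_\Omega$. By Fatou's lemma, and then by letting $\Omega$ and $T$ increase, we may use the full marginals in the limiting lower bound. We also use that $\|\cdot\|_{1/3}$ is homogeneous and concave on nonnegative functions.

*I/Q quantizers.* The two marginals are mixtures of translates of the $\mathcal N(0,1/2)$ density, with masses $(1\pm\tau)/2$. That density has $\|\cdot\|_{1/3}=6\kappa$. Hence

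$$\liminf\frac{M\Delta_2}{S}\ge\frac\kappa2\left(\frac{1+\tau}{t}+(1-\tau)t\right).$$

Adding Lemma 2(a) proves (5).

*Polar quantizers.* The radial marginal of $V_{11}$ is $\int w_a\,d\omega$. By Lemma 4 and concavity, its $\|\cdot\|_{1/3}$ is at least $6\gamma$. For the angular term, let $e^\perp$ be a unit vector orthogonal to $e$. Then

$$\int|\zeta|^2V_{22}(\zeta)\,d\zeta=\iint\langle\zeta,e^\perp\rangle^2g(\zeta-ae)\,d\zeta\,d\omega=\frac12.$$

Thus (9) gives $\liminf M\Delta_2/S\ge\gamma t+\pi^2/(3t)=\mu(t)$. ∎

## Appendix E: Proof of Lemma 5

Here and in Appendix F, $c$ denotes a positive absolute constant that may change between occurrences. Let $a=|x|>0$, let $Z=x+N$, and put

$$\xi=\log\frac{g(Z-x)}{g(Z)}-\log\frac{W_x(Y)}{W_0(Y)}.$$

Since $\mathbb E\xi=J(x)$ and $\mathbb Ee^{-\xi}=1$,

$$J(x)=\mathbb E[\xi+e^{-\xi}-1]\ge c\,\mathbb E\psi(\xi),\qquad \psi(t)=\min(t^2,|t|).$$

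Use polar coordinates with $\phi$ measured from $\arg x$. On each cell, $\xi=2ar\cos\phi+\text{const}$. Consider the region

$$a+1\le r\le a+2,\qquad \frac1{2(1+a)}\le\phi\le\frac1{1+a}.$$

There, the density of $(r,\phi)$ is at least $c(1+a)$, and both $|\partial_r\xi|$ and $|\partial_\phi\xi|$ are at least $ca$.

Each radial segment of the region is cut into at most $L$ pieces. Hence $|\xi|\ge ca/L$ on at least half of it. Each angular segment is cut into at most $2+K/(1+a)$ pieces. Hence $|\xi|\ge ca/(1+a+K)$ on at least half of it. It follows that

$$J(x)\ge c\,\psi(a/L),\qquad J(x)\ge c\,\psi\!\left(\frac a{1+a+K}\right).$$

The first bound proves the lemma if $L\le\sqrt M$. Otherwise $K\le\sqrt M$, and the second bound proves it for $a\le A\sqrt M$, for any fixed $A$.

For larger $a$, note that under $W_0$ the sector is uniform given the ring. The chain rule and data processing give

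$$D(W_x\|W_0)\le\log K+\mathbb E\log\big[e^{-a^2}I_0(2a|Z|)\big].$$

We have $I_0(t)=O(e^t/\sqrt{1+t})$, $\mathbb E|Z|\le\sqrt{a^2+1}$, and $\mathbb P(|Z|<a/2)\le e^{-a^2/4}$. So the expectation is at most $a^2-\log a+O(1)$. Therefore $J(x)\ge\log(a/\sqrt M)-O(1)$, which suffices when $A$ is large. ∎

## Appendix F: Proof of Proposition 2

Let $s_0\le1$ be small and $M$ large. Suppose that $S\le s_0/M$ and $C_{\rm P}\ge C_{\rm IQ}$.

**Step 1: Reduction to one large pulse.** Set

$$u=\log(1/S),\qquad \epsilon=\frac{S}{M^3u^2},\qquad \Lambda=\log(M/\epsilon)=u+4\log M+2\log u.$$

Since $u\ge\log M$, we have $\Lambda\le7u$. For a polar quantizer, define

$$d(x)=\sum_yW_x(y)\log\frac{W_x(y)}{W_0(y)+\epsilon/M}\le\min\big(|x|^2-J(x),\Lambda\big).$$

The reference output law $(W_0+\epsilon/M)/(1+\epsilon)$ gives $I(X;Y)\le\epsilon+\mathbb E\,d(X)$. Since $d(0)\le0$, there are a polar quantizer and a point $x$, with $a=|x|>0$, such that

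$$C_{\rm P}\le2\epsilon+S(1-\rho),\qquad \rho=1-d(x)/a^2.\tag{11}$$

By (3) and Lemma 5,

$$\frac{c\log(1+a^2/M)}{a^2}\le\rho\le S+O(M^{-2}).\tag{12}$$

In particular, $\rho\le1/2$, so $a^2\le2\Lambda\le14u$.

If $a^2\le M$, the left side of (12) is at least $c/M$, which is impossible for small $s_0$. Hence $a^2>M$, and so $u\ge M/14$. This gives $\Lambda\le2u$ and $\rho=O(M^{-2})$. Using (12) again gives $a\ge cM$, and a further use gives

$$a\ge cM\sqrt{\log M}.\tag{13}$$

**Step 2: An upper bound for the polar receiver.** Let the ring boundaries be $0=q_0<q_1<\dots<q_L=\infty$. The probability of ring $j$ under $x$ is at most $\min(1,q_{j+1}^2-q_j^2)$. Under input $0$, it equals $e^{-q_j^2}-e^{-q_{j+1}^2}$. Therefore every cell $y$ in ring $j$ satisfies

$$W_x(y)/W_0(y)\le2Ke^{q_j^2}.$$

Put $\tilde q_j=\min(q_j,\sqrt\Lambda,2a)$, and let $\tilde q$ be this value for the ring containing $Z=x+N$. Since $\mathbb E[|Z|^2;|Z|>2a]=O(1)$,

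$$\mathbb E\tilde q^2\ge d(x)-\log K-O(1).\tag{14}$$

We also have

$$\tilde q^2\le u+12\log a.\tag{15}$$

If $u\le a^4$, this follows from $\tilde q^2\le\Lambda$ and $M\le a$. Otherwise it follows from $\tilde q\le2a$.

Let $\mathcal E=\{|N|\le\sqrt a\}$, whose complement has probability $e^{-a}$. The variable $|Z|^2-\tilde q^2$ is nonnegative, and by (14) its mean is at most $\rho a^2+\log K+O(1)$. It is at least $a^2/2$ on $\mathcal E\cap\{\tilde q<a/2\}$. Hence (13) gives

$$\mathbb P(\tilde q<a/2)=O(M^{-2}).\tag{16}$$

**Step 3: Straightening the thresholds.** Put $\theta=26(\log a)/a$ and $a'=a-\theta$. Send $a'$ on the real rail with probability $\beta=S/a'^2$, and send $0$ otherwise. For a real parameter $n$, use as thresholds the positive numbers among

$$\tilde q_j-\theta-n^2/a,\qquad 1\le j<L.$$

This quantizer has at most $L\le M$ intervals, so the rate of this scheme is at most $C_{\rm IQ}$.

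Let $v_n$ be the largest threshold not exceeding $a'+N_1$, or zero if there is none. Under input $0$, the interval containing $a'+N_1$ has probability at most $e^{-v_n^2}/\max(1,3v_n)$. Its total output probability exceeds this bound by at most $\beta\le e^{-u}$. The output given $a'$ has entropy at most $\log L$. Keeping only the contribution of $a'$ to the mutual information, we obtain

$$C_{\rm IQ}\ge\beta\big[\mathbb Ef(v_n)-\log(2L)\big],\tag{17}$$

where

$$f(v)=\min\{v^2+\log\max(1,3v),\,u\}.$$

This holds for every $n$, so we may average over $n=N_2$. Couple the two systems by writing $|Z|^2=(a+N_1)^2+N_2^2$. On $\mathcal E$, we have $|Z|\le a+N_1+N_2^2/a$, and therefore

$$v_{N_2}\ge v_*:=(\tilde q-\theta-N_2^2/a)_+.$$

On $\mathcal E\cap\{\tilde q\ge a/2\}$, we have $v_*\ge a/3$. Also $v_*^2\le\tilde q^2-a\theta/2$, so (15) gives $v_*^2+\log a\le u$. If $\tilde q<a/2$, then $v_*^2\le a^2/4\le u$. Since $f$ is nondecreasing, on $\mathcal E$ we get

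$$f(v_{N_2})\ge v_*^2+\mathbf 1_{\{\tilde q\ge a/2\}}\log a\ge\tilde q^2-2\theta|Z|-4N_2^2+\mathbf 1_{\{\tilde q\ge a/2\}}\log a.$$

Off $\mathcal E$, the left side is nonnegative and the last expression is at most $5a^2$. Take expectations, and use (14), (16), $\mathbb E|Z|\le a+1/a$, and $KL=M$. The averaged bracket in (17) is then at least

$$d(x)-2a\theta+\big(1-O(M^{-2})\big)\log a-\log M-O(1).$$

On the other hand,

$$(1-\rho)a'^2=d(x)-2a\theta+O(M^{-2}\log a)+O(1).$$

By (13), the first expression exceeds the second by at least one when $M$ is large. Since $a^2\le14u$,

$$C_{\rm IQ}\ge S(1-\rho)+S/a^2>S(1-\rho)+2\epsilon.$$

By (11), this contradicts $C_{\rm P}\ge C_{\rm IQ}$. ∎

## Appendix G: Proof of Proposition 3

**Achievability.** Put $w=\sqrt{S/E}$. For the polar receiver, use equiprobable points on the sector bisectors at radii $w(r_K+2j)$, with thresholds midway between successive radii. For I/Q, use a centered rectangular grid of spacing $2w$ with midpoint thresholds. Both inputs have power $S$, and each cell contains the open disc of radius $w$ about its point.

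Consider the two differences between the received and the transmitted cell indices, measuring the sector difference cyclically. They vanish when $|N|<w$, and are $O(|N|/w)$ otherwise. For the sector difference with $K\ge2$, this uses that the phase error is at most $\pi|N|/|X|$ and that $|X|\ge wK/\pi$.

For $w\ge1$, each difference thus has mean absolute value $O(e^{-w^2})$, and hence entropy $O(w^2e^{-w^2})$. The differences and $Y$ determine $X$. Therefore

$$\delta\le H(X\mid Y)=O(w^2e^{-w^2}),$$

with an absolute constant. This proves the second inequality.

**Converse.** Consider any design, and put $\delta'=\log M-I(X;Y)$. We show that

$$S\ge(1-o(1))\,E\log(1/\delta')\qquad\text{as }\delta'\to0,\tag{18}$$

uniformly over all designs and splits. This implies the first inequality.

The deficit $\delta'$ is the sum of $H(Y\mid X)$ and the relative entropy of the law of $Y$ from the uniform law. Let $\hat y(x)$ be a most likely output for $x$. Then

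$$\mathbb P(Y\ne\hat y(x)\mid X=x)\le H(Y\mid X=x).$$

Call $x$ *good* if this error probability is at most $\epsilon=\delta'\log(1/\delta')$. By Markov's inequality, $X$ is good with probability $1-o(1)$. By Pinsker's inequality, the law of $\hat y(X)$ restricted to good inputs is within $o(1)$ of uniform in total variation. Define $w$ by $\mathbb P(N_1>w)=\epsilon$, so that $w^2\sim\log(1/\delta')$.

*Polar quantizers.* Let $x$ be good. If $K\ge2$, the sector of $\hat y(x)$ lies in a half-plane whose boundary has signed distance at most $|x|\sin(\pi/K)$ from $x$. Hence $|x|\ge wr_K$. This also holds trivially for $K=1$.

Suppose that good points $x,x'$ are assigned to rings $j<j'$. The law of $|x+N|$ depends only on $|x|$ and is stochastically increasing in it, so $|x|<|x'|$. A magnitude threshold distinguishes $|x|+N$ from $|x'|+N$ with both error probabilities at most $\epsilon$. The Neyman–Pearson lemma gives $|x'|-|x|\ge2w$.

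All but $o(L)$ rings are assigned a good point. So every good point assigned to ring $j$ has magnitude at least $w(r_K+2j-o(L))$. Averaging gives

$$S\ge w^2\big[E_{\rm P}-o(1)(r_K+L)^2\big].$$

Since $(r_K+L)^2\le4E_{\rm P}$ when $M\ge2$, (18) follows.

*I/Q quantizers.* On rail $i$, good points assigned to different intervals have correspondingly ordered coordinates that differ by at least $2w$. All but $o(L_i)$ intervals are assigned a good point. Thus good points assigned to intervals $j,j'$ differ on that rail by at least $2w(|j-j'|-o(L_i))$. With $X'$ an independent copy of $X$,

$$\mathbb EX_i^2\ge\tfrac12\mathbb E(X_i-X_i')^2\ge w^2\left[\frac{L_i^2-1}{3}-o(L_i^2)\right].$$

Summing over the rails and using $L_1^2+L_2^2\le5E_{\rm IQ}$ gives (18). ∎

## References

[1] J. Singh, O. Dabeer, and U. Madhow, "On the limits of communication with low-precision analog-to-digital conversion at the receiver," *IEEE Trans. Commun.*, 2009.

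[2] T. Koch and A. Lapidoth, "At low SNR, asymmetric quantizers are better," *IEEE Trans. Inf. Theory*, 2013.

[3] N. I. Bernardo, J. Zhu, and J. Evans, "On the capacity-achieving input of channels with phase quantization," *IEEE Trans. Inf. Theory*, 2022. arXiv:2106.11007.

[4] N. I. Bernardo, J. Zhu, and J. Evans, "On the capacity-achieving input of the Gaussian channel with polar quantization," *IEEE Trans. Commun.*, 2022. arXiv:2205.05850.

[5] W. A. Pearlman, "Polar quantization of a complex Gaussian random variable," *IEEE Trans. Commun.*, 1979.

[6] J. A. Bucklew and N. C. Gallagher, "Two-dimensional quantization of bivariate circularly symmetric densities," *IEEE Trans. Inf. Theory*, 1979.

[7] P. Nazari, B.-K. Chun, F. Tzeng, and P. Heydari, "Polar quantizer for wireless receivers: Theory, analysis, and CMOS implementation," *IEEE Trans. Circuits Syst. I*, 2014.

[8] A. D. Sezer and U. Madhow, "All-digital LoS MIMO with low-precision analog-to-digital conversion," *IEEE Trans. Wireless Commun.*, 2022.

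[9] W. Zhang, "A general framework for transmission with transceiver distortion and some applications," *IEEE Trans. Commun.*, 2012.

[10] H. V. Poor, "Fine quantization in signal detection and estimation," *IEEE Trans. Inf. Theory*, 1988.

[11] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730. Springer, 2000.

[12] C. M. Thomas, M. Y. Weidner, and S. H. Durrani, "Digital amplitude-phase keying with M-ary alphabets," *IEEE Trans. Commun.*, 1974.
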